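# Deterministic Online Inverse Optimization without a Convex Loss: The Optimal Exponents Are 3/4, 2/3, 5/8, 4/7 and 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Online inverse optimization estimates the objective of a decision maker from a stream of signals and noisy decisions. Dong, Chen and Zeng gave a deterministic algorithm with $O(\sqrt T)$ regret for the squared decision error, under an assumption designed to make this loss convex in the parameter. In this paper, we determine what deterministic learners can achieve without that assumption. Consider a strongly convex program whose objective is affine in $p$ unknown parameters, and suppose that the best parameter in hindsight has average loss $\varepsilon$. We prove that the optimal long-run average loss is $\varepsilon^{\gamma_p+o(1)}$, where $\gamma_p=3/4,\,2/3,\,5/8,\,4/7$ for $p=1,2,3,4$, and $\gamma_p=1/2$ for all $p\ge5$. For $p\ne4$ the bounds match up to constant factors. The lower bounds already hold for quadratic programs with identity Hessian in which only the right-hand side varies. The upper bounds rest on a new centerpoint theorem for solution maps.

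## 1 Introduction

An organization that learns preferences from behavior usually maintains one current estimate of them and revises it as decisions are observed. No estimate explains every observation, because decisions are measured with error and the model is imperfect. It is therefore important to know how much of this error an online method passes on to its predictions.

Dong, Chen and Zeng [1] formulate the task as online learning with the squared distance between predicted and observed decisions. They bound the regret of a deterministic implicit update by $O(\sqrt T)$. Besides boundedness, strong convexity and a Lipschitz condition, their analysis uses a near-affinity condition on the solution map (their Assumption 3.3), whose role is to make the loss convex. They verify it for quadratic programs whose solutions stay in the interior of the feasible region. We ask how much of the guarantee survives, for any deterministic algorithm, once the condition is dropped and constraints may become active.

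**Related work** In the batch setting, minimizing the squared decision error is risk consistent but NP-hard [2]. Convex surrogates, such as the suboptimality loss [3] and Fenchel–Young losses [4], are tractable alternatives. Chen and Kılınç-Karzan [5] use a convex surrogate to remove the extra condition of [1] for objectives affine in the parameter. Their regret bound for the decision error requires noiseless data. For arbitrary data, the standard surrogate argument gives average loss $O(\sqrt\varepsilon)$ in every dimension, and we do not claim that bound as new. The line of work on linear objectives started in [6] now has optimal rates [7, 8] and small-loss bounds [9], but it measures gaps in objective value.

For general non-convex Lipschitz losses, randomized learners have vanishing average regret [10, 11]. Suggala and Netrapalli [11, Proposition 1] show that deterministic learners do not, by placing a tent function at the learner's point. Our adversary follows the same plan. The difficulty is that solution maps of strongly convex programs cannot produce arbitrary tents, and the answer depends on exactly which ones they can produce.

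Our learner replaces an exponentially weighted distribution by a single point, as in the aggregating algorithm [12]. To find that point we use a covering theorem of Arya, da Fonseca and Mount [13]. A competition between interior and boundary effects, similar to the one behind our exponents, occurs in the metric entropy of convex functions [14].

**Our contributions** We determine the optimal exponent in every dimension:

| unknown parameters $p$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| exponent $\gamma_p$ | $3/4$ | $2/3$ | $5/8$ | $4/7$ | $1/2$ |

The lower bound holds for the quadratic program used in [1]. Thus, without the extra condition, no deterministic method has sublinear regret or even a bounded competitive ratio, already with one unknown coefficient. The matching upper bound shows that the surrogate guarantee $\sqrt\varepsilon$ can be improved exactly when $p\le4$. To our knowledge, neither the lower bounds nor the improvements were known. For $p=4$ we attain every exponent below $4/7$, and we leave open whether $4/7$ itself is attained.

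## 2 Problem setting

### 2.1 Decision making problem

Given a signal $u$, the decision maker solves

$$\min_{x\in X(u)}\ f(x,u,\theta)=f_0(x,u)-\theta^T\psi(x,u).\tag{DMP}$$

Here $x\in\mathbb R^n$, and only $\theta\in\Theta\subset\mathbb R^p$ is unknown to the learner. Norms are Euclidean unless marked otherwise.

**Assumption 2.1.** The set $\Theta$ is compact and convex with nonempty interior, and $\|\theta\|\le D$ on $\Theta$. Each $X(u)$ is a nonempty compact convex subset of $\mathcal Y=\{x:\|x\|\le B\}$. Observed decisions lie in $\mathcal Y$.

**Assumption 2.2.** For all $u$ and all $\theta\in\Theta$, the function $f(\cdot,u,\theta)$ is continuous and $\lambda$-strongly convex on $X(u)$. The map $\psi(\cdot,u)$ is $\kappa$-Lipschitz on $\mathcal Y$.

These correspond to Assumptions 2.1, 3.1 and 3.2 of [1] for objectives affine in $\theta$. We write $S(u,\theta)$ for the unique solution of DMP.

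The example for our lower bound is

$$\min_{x\in\mathbb R^{p+1}}\ \tfrac12\|x\|^2-(\theta,0)^Tx\quad\text{s.t.}\quad Ax\ge b.\tag{QP}$$

The matrix $A$ is fixed, the signal is $b$, and $\Theta$ is the unit ball. The solution is the projection of $(\theta,0)$ onto the feasible polytope.

### 2.2 Online setting and performance measure

We use the protocol of [1]. In round $t$, the learner chooses $\theta_t\in\Theta$ from the first $t-1$ observations. It then receives $(u_t,y_t)$ and suffers $l_t(\theta_t)$, where $l_t(\theta)=\|y_t-S(u_t,\theta)\|^2$. The learner is *deterministic* if $\theta_t$ is a function of the past pairs. We do not restrict its running time, and the data sequence is arbitrary. Put

$$\widehat L_T=\frac1T\sum_{t=1}^Tl_t(\theta_t),\qquad L_T^*=\min_{\theta\in\Theta}\frac1T\sum_{t=1}^Tl_t(\theta).$$

The regret is $R_T=T(\widehat L_T-L_T^*)$.

## 3 Learning the parameters

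### 3.1 A potential for the loss function

Fix a pair $(u,y)$ and suppress it from the notation. Although the loss $l$ need not be convex, it is tied to the convex function

$$\phi(\theta)=\max_{x\in X(u)}\big\{\theta^T(\psi(x)-\psi(y))-f_0(x)\big\},\qquad\theta\in\mathbb R^p.$$

**Lemma 3.1.** For $a\in\Theta$, the vector $g(a)=\psi(S(a))-\psi(y)$ is a subgradient of $\phi$ at $a$. The map $S$ is $\kappa/\lambda$-Lipschitz. For all $a,a'\in\Theta$ and $w\in\mathbb R^p$,

$$\phi(a)-\phi(w)\le\kappa\sqrt{l(a)}\,\|a-w\|,\tag{1}$$

$$\tfrac\lambda2\|S(a)-S(a')\|^2\le\phi(a')-\phi(a)-g(a)^T(a'-a),\tag{2}$$

$$\tfrac\lambda4\|S(a)-S(a')\|^2\le\phi(a)+\phi(a')-2\phi\big(\tfrac{a+a'}2\big).\tag{3}$$

All proofs are in the supplementary material.

### 3.2 Online updates through centers

Let $\mu$ be a probability measure on $\Theta$. We call $\hat\theta\in\Theta$ a *$(\gamma,C)$-center* of $\mu$ if

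$$l(\hat\theta)\le C\Big(\int l\,d\mu\Big)^{\gamma}\qquad\text{for every pair }(u,y).$$

One point must serve all pairs, because the learner commits before the next pair arrives.

**Algorithm 1** (Centered exponential weights). For $t=1,2,\dots$:

1. Let $\mu_t$ have density on $\Theta$ proportional to $\exp\big(-\frac1{4B^2}\sum_{i<t}l_i(\theta)\big)$.
2. Let $\theta_t$ be the center of $\mu_t$ constructed in Theorem 3.4.
3. Receive $(u_t,y_t)$ and suffer $l_t(\theta_t)$.

### 3.3 Theoretical analysis

We first exhibit measures that have no good center.

**Lemma 3.2.** Let $\mu$ be uniform on the unit ball of $\mathbb R^p$ if $p\le3$, and uniform on the unit sphere if $p\ge4$. For every $\|a\|\le1$ and $0<h\le1/(2\sqrt p)$, there are a polytope $K$ in the ball of radius $2$ of $\mathbb R^{p+1}$ and a point $y\in K$ such that $l(\theta)=\|y-\Pi_K(\theta,0)\|^2$ satisfies

$$l(a)\ge h^2,\qquad\int l\,d\mu\le C_p\,h^{2/\gamma_p}.$$

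Here $\Pi_K$ is the projection onto $K$, and $C_p$ depends only on $p$.

The main construction is a thin pyramid with apex $(a,0)$. The parameter $a$ selects the apex, while most other parameters select points of the small base, which contains $y$.

**Theorem 3.3** (Lower bound). For every $p\ge1$ there is $c_p>0$ with the following property. For every $\varepsilon\in(0,1]$ there is an instance of QP, with $D=\kappa=\lambda=1$ and $B=2$, on which every deterministic learner has a sequence of signals and feasible decisions such that

$$L_T^*\le\varepsilon\qquad\text{and}\qquad\widehat L_T\ge c_p\,\varepsilon^{\gamma_p}\qquad\text{for all }T\ge1.$$

**Remark 3.1.** (i) Taking $\varepsilon$ small gives $R_T=\Omega(T)$. This applies to the implicit update of [1] with any learning rates and initialization. (ii) The proof also covers randomized learners whose current estimate is visible to the environment. (iii) It does not cover learners that keep their randomness private or see $u_t$ before choosing $\theta_t$, and the hard sequence is not i.i.d.

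Next we show that no measure has a worse exponent than those of Lemma 3.2. From here on, let $\gamma=\gamma_p$ if $p\ne4$, and let $\gamma$ be any number in $(1/2,4/7)$ if $p=4$.

**Theorem 3.4** (Existence of centers). Under Assumptions 2.1 and 2.2, every probability measure on $\Theta$ with bounded density has a $(\gamma,C)$-center. The constant $C$ depends only on $p,\gamma,B,D,\kappa,\lambda$. In particular, it depends neither on $n$ nor on the bound on the density.

**Remark 3.2.** The exponents have the form $(1+2\beta)/(2+2\beta)$, where $\phi$ varies by about $m^\beta(\int l\,d\mu)^{1/2}$ on a suitable cell of mass $m$. Interior cells give $\beta=1/p$. A cap of the sphere with mass $m$ has depth $m^{2/(p-1)}$ and permits slopes of relative size $m^{-1/2}$, which gives $\beta=\frac2{p-1}-\frac12$. The second value becomes the smaller one at $p=4$ and vanishes at $p=5$. The proof handles an arbitrary measure by zooming in on its boundary until it finds an interior cell.

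**Theorem 3.5** (Upper bound). Under Assumptions 2.1 and 2.2, Algorithm 1 satisfies

$$\widehat L_T\le C\Big(L_T^*+\frac{1+\log T}T\Big)^{\gamma}$$

for every sequence and every $T$, where $C$ depends only on $p,\gamma,B,D,\kappa,\lambda$.

For a given DMP, consider the infimum over deterministic learners of the largest possible $\limsup\widehat L_T$ on sequences with $\limsup L_T^*\le\varepsilon$. Let $\Psi_p(\varepsilon)$ be the supremum of this value over all DMPs with $p$ parameters, $D=\kappa=\lambda=1$ and $B=2$. Theorems 3.3 and 3.5 immediately give the following.

**Corollary 3.5.1.** As $\varepsilon\to0$, we have $\Psi_p(\varepsilon)\asymp\varepsilon^{\gamma_p}$ for $p\ne4$, and $\Psi_4(\varepsilon)=\varepsilon^{4/7+o(1)}$.

## 4 Applications to other learning problems

### 4.1 Learning the whole cost vector

In QP, one cost coefficient is known. The obstruction persists when all of them are unknown.

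**Proposition 4.1.** Let $n\ge2$, let $\Theta$ be the unit ball of $\mathbb R^n$, and consider $\min\{\frac12\|x\|^2-\theta^Tx:Ax\ge b\}$. The conclusion of Theorem 3.3 holds with exponent $\gamma_{n-1}$. In particular, the optimal exponent for this problem is $1/2$ for every $n\ge6$.

### 4.2 Learning nonlinear parameters

The framework of [1] also allows objectives that are not affine in $\theta$. With known constraints, its Assumptions 2.1, 3.1 and 3.2 make $S(u,\cdot)$ uniformly Lipschitz [1, proof of Lemma 3.1]. This larger class has a simpler and worse answer.

**Proposition 4.2.** For this class, with bounded observations, Theorems 3.3 and 3.5 have analogues with exponent $2/(p+2)$.

Since $2/(p+2)<\gamma_p$ for every $p$, affine dependence on the parameter always helps. It also keeps the exponent from tending to zero.

## 5 Conclusions and final remarks

We have determined how far the deterministic guarantee of [1] extends beyond convex losses. A misfit $\varepsilon$ is amplified to $\varepsilon^{\gamma_p+o(1)}$, and the square-root guarantee of convex surrogates is optimal exactly from five parameters on. Three questions remain: the endpoint $4/7$ for $p=4$, the exact exponents in Section 4.1 for $n\le5$, and an efficient implementation of Algorithm 1.

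# Supplementary material

## A Omitted constructions

In this section, $C$ denotes constants depending only on $p$.

### A.1 Projection onto a pyramid

For a polytope $V\subset\mathbb R^p$, let

$$K(V)=\operatorname{conv}\Big(\{(a,0)\}\cup\big((a+V)\times\{h\}\big)\Big).$$

Write $\xi=\theta-a$ and $v=\Pi_V\xi$. We claim that

$$\max_{w\in V}w^T(\xi-v)\ge h^2\quad\Longrightarrow\quad\Pi_{K(V)}(\theta,0)=(a+v,h).\tag{4}$$

The residual at $(a+v,h)$ is $(\xi-v,-h)$. Since $v=\Pi_V\xi$, its inner product with $(w-v,0)$ is nonpositive for all $w\in V$. In particular, $v$ attains the maximum in (4). Its inner product with the direction $(-v,-h)$ to the apex is then $h^2-v^T(\xi-v)\le0$. These are the optimality conditions for the projection.

### A.2 Proof of Lemma 3.2

**The ball, $p\le3$.** Here $\gamma_p=(p+2)/(2p+2)$. Put $\rho=h^{1/\gamma_p}\le h$, and take

$$V=[-\rho,\rho]^p,\qquad K=K(V),\qquad y=(a,h).$$

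Then $l(a)=h^2$, and $l\le p\rho^2+h^2$ everywhere. If $\|\xi\|_\infty\ge2h^2/\rho$, then

$$\max_{w\in V}w^T(\xi-v)=\rho\|\xi-v\|_1\ge2h^2-\rho^2\ge h^2,$$

so (4) gives $l(\theta)\le p\rho^2$. Since $\rho^{p+2}=h^{2p+2}$,

$$\int l\,d\mu\le p\rho^2+Ch^2(h^2/\rho)^p\le C\rho^2.$$

**The sphere, $p\ge4$.** Rotate so that $a=(1-\tau)e_p$ with $\tau\in[0,1]$. Write points of the sphere as $\theta=(\zeta,1-\sigma)$. Then $\|\zeta\|^2=\sigma(2-\sigma)$, and $\mu\{\sigma\le s\}\le Cs^{(p-1)/2}$ for all $s>0$.

Suppose first that $\tau\le32\sqrt p\,h$. Let $K$ be the segment from $(a,0)$ to $y=(a-he_p,0)$. Then $l(a)=h^2$, $l\le h^2$ everywhere, and $l=0$ when $\sigma\ge\tau+h$. Hence

$$\int l\,d\mu\le Ch^{(p+3)/2}.\tag{5}$$

Suppose next that $\tau>32\sqrt p\,h$. Put $\rho=16\sqrt p\,h^2/\tau\le h/2$, and take

$$V=\rho\operatorname{conv}\big(\{-e_p\}\cup\{e_p\pm\sqrt\tau\,e_j:j<p\}\big),\qquad K=K(V),\qquad y=(a-\rho e_p,h).$$

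Then $l(a)\ge h^2$. On the sphere we have $\xi=(\zeta,\tau-\sigma)$ and

$$\max_{w\in V}w^T\xi=\rho\max\big\{\sigma-\tau,\ \tau-\sigma+\sqrt\tau\|\zeta\|_\infty\big\}\ge\frac{\rho\tau}{8\sqrt p}=2h^2.$$

The inequality is clear if $|\sigma-\tau|\ge\tau/(8\sqrt p)$. Otherwise $\|\zeta\|^2\ge(7/8)^2\tau$, so $\sqrt\tau\|\zeta\|_\infty\ge\tau/(2\sqrt p)$ and the second entry is large enough.

All points of $V$ have squared norm at most $2\rho^2\le h^2$. Therefore (4) applies on the whole sphere and gives $l(\theta)=\|v+\rho e_p\|^2\le6\rho^2$.

If $\sigma\ge4\tau$, then for each vertex $w=\rho(e_p\pm\sqrt\tau e_j)$, using $\rho\le\tau$,

$$(\xi+\rho e_p)^T(w+\rho e_p)\le\rho\big(4\tau-2\sigma+\sqrt{2\tau\sigma}\big)\le0.$$

In that case $v=-\rho e_p$ and $l(\theta)=0$. Consequently

$$\int l\,d\mu\le C\rho^2\tau^{(p-1)/2}\le Ch^4\tau^{(p-5)/2}.\tag{6}$$

In (6) we have $h\le\tau\le1$. So (5) and (6) are both at most $Ch^{7/2}$ for $p=4$, and at most $Ch^4$ for $p\ge5$.

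In all three constructions, $K$ lies within distance $1$ of $(a,0)$. ∎

### A.3 Proof of Theorem 3.3

Set $h=c\,\varepsilon^{\gamma_p/2}$, with $c$ small enough that Lemma 3.2 applies and $C_ph^{2/\gamma_p}\le\varepsilon$. Fix a finite $h/2$-net of $\Theta$, and let $(K_a,y_a)$ be the pair given by the lemma for each net point $a$.

Stack the rows of inequality descriptions of all the $K_a$ into one matrix $A$. Then $K_a=\{x:Ax\ge b_a\}$, where $(b_a)_i=\min_{x\in K_a}(Ax)_i$. The vectors $b_a$ are the signals.

In round $t$, present $(b_a,y_a)$ for a net point $a$ nearest to $\theta_t$. Projections are nonexpansive, so $\sqrt{l_t(\theta_t)}\ge h-h/2$. Thus $\widehat L_T\ge h^2/4$, while

$$L_T^*\le\frac1T\sum_{t=1}^T\int l_t\,d\mu\le\varepsilon.$$

For a deterministic learner, this sequence can be fixed in advance. ∎

## B Omitted proofs

### B.1 Proof of Lemma 3.1

The function $\phi$ is a maximum of affine functions, and $S(a)$ attains the maximum at $a$. Hence $g(a)$ is a subgradient. Its norm is at most $\kappa\sqrt{l(a)}$, which gives (1).

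The right side of (2) equals $f(S(a),u,a')-f(S(a'),u,a')$, so (2) follows from strong convexity. Adding (2) to its version with $a$ and $a'$ exchanged gives

$$\lambda\|S(a)-S(a')\|^2\le(g(a)-g(a'))^T(a-a')\le\kappa\|S(a)-S(a')\|\,\|a-a'\|.$$

This is the Lipschitz bound. For (3), apply (2) from the midpoint to each endpoint, add, and use $\|v-w\|^2\le2\|v\|^2+2\|w\|^2$. ∎

### B.2 Geometric tools

From now on, $C$ denotes constants depending only on $p,B,D,\kappa,\lambda$, and $C_\delta$ may also depend on $\delta$. The *oscillation* of a function on a set is its supremum minus its infimum. We often use the following elementary fact, valid in any norm: a convex function with oscillation $\omega$ on the $\rho$-neighborhood of a set is $\omega/\rho$-Lipschitz on that set.

We also use three published results.

* **Centerpoint theorem** [15]. For a probability measure on $\mathbb R^p$, there is a point such that every closed halfspace containing it has mass at least $1/(p+1)$.
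* **John's theorem** [16]. Every convex body in $\mathbb R^p$ has an affine image that contains the unit ball and lies in the concentric ball of radius $p$. For a body symmetric about the origin, the map can be taken linear.
* **Economical coverings** [13]. Let $K\subset\mathbb R^p$ be a convex body with centroid at the origin, and let $0<\epsilon\le1$. Then $K$ is covered by at most $C_p\epsilon^{-(p-1)/2}$ centrally symmetric convex bodies $Q$ with $2Q\subset(1+\epsilon)K$. Here $2Q$ is the dilation of $Q$ about its own center.

**Lemma B.1.** Let $d=p-1\ge1$ and let $H:[-3,3]^d\to[-60,60]$ be convex. For all $\delta>0$ below a constant depending only on $d$, the cube $[-1,1]^d$ is covered by at most $C\delta^{-d}$ cells $z_0+P$ with the following properties. Each $P$ is a nondegenerate parallelepiped centered at $0$, we have $z_0+4P\subset[-2,2]^d$, and

$$H(z_0+w)+H(z_0-w)-2H(z_0)\le C\delta^2\qquad\text{for all }w\in4P.$$

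*Proof.* Apply the covering theorem with $\epsilon=\delta^2$, about the centroid, to

$$K=\{(z,s):z\in[-1,1]^d,\ H(z)\le s\le61\}.$$

Each point $(z,s)$ of each $2Q$ is within $C\delta^2$ of $K$. Hence $z\in[-2,2]^d$. Since $H$ is $C$-Lipschitz there, also $s\ge H(z)-C\delta^2$.

Keep the bodies $Q$ that contain a point $(z^*,H(z^*))$ with $z^*\in[-1,1]^d$. Their projections cover $[-1,1]^d$. For such a body, let $H_0\le H$ be an affine function supporting $H$ at $z^*$.

Let $[c-\rho,c+\rho]$ be the range of $s-H_0(z)$ on $Q$. This function vanishes somewhere on $Q$ and is at least $-C\delta^2$ on $2Q$. Thus $c-\rho\le0$ and $c-2\rho\ge-C\delta^2$, which imply $c+2\rho\le3C\delta^2$. It follows that $0\le H-H_0\le4C\delta^2$ on the projection of $2Q$.

Write the projection of $Q$ as $z_1+M$ with $M=-M$. John's theorem gives a centered parallelepiped $P$ with $4P\subset M\subset CP$. Take a maximal family of points $z_0\in z_1+M$ for which the sets $z_0+P/2$ are disjoint. By volume it has at most $C$ members, and by maximality the cells $z_0+P$ cover $z_1+M$. Each $z_0+4P$ lies in $z_1+2M$, where $H$ is within $C\delta^2$ of an affine function. ∎

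### B.3 Proof of Theorem 3.4

For a pair $(u,y)$, put $r=(\int l\,d\mu)^{1/2}\le2B$. By averaging,

$$\text{every set of mass at least }m\text{ contains a point of }\Theta\text{ with }l\le r^2/m.\tag{7}$$

**Step 1: the mean.** Let $\bar\theta$ be the mean of $\mu$. Integrating (2) and then using (1),

$$\frac\lambda2\int\|S(\theta)-S(\bar\theta)\|^2d\mu\le\int\phi\,d\mu-\phi(\bar\theta)\le2D\kappa r.$$

Hence $l(\bar\theta)\le2r^2+8D\kappa r/\lambda\le Cr$. This is the standard surrogate argument, and it settles $p\ge5$.

From now on $p\le4$ and $d=p-1$. When $d=0$, the variable $z$ below is absent and we use a single cell in place of Lemma B.1. All sets and coordinate systems below are chosen independently of $(u,y)$, and all estimates hold for every pair.

**Step 2: the first frame.** A *frame* is an affine coordinate system $(z,s)\in\mathbb R^d\times\mathbb R$ on $\mathbb R^p$. Its *floor*, *box* and *shaft* are, respectively,

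$$Z=[-4,4]^d\times\{0\},\qquad W=[-1,1]^d\times[1,2],\qquad[-4,4]^d\times[0,\infty).$$

Put $\alpha=1/(4p(p+1))$. Let $\mathcal D$ be the set of points that lie in no closed halfspace of mass less than $\alpha$. It is a compact convex subset of $\Theta$.

For $a\in\mathcal D$, the set $\{\theta:g(a)^T(\theta-a)\ge0\}$ has mass at least $\alpha$, and $\phi\ge\phi(a)$ on it. By (7) and (1), $\phi(a)\le\min_\Theta\phi+Cr$. So $\phi$ has oscillation at most $Cr$ on $\mathcal D$.

A closed halfspace of mass at least $1/(4p)$ meets $\mathcal D$, because it contains a centerpoint of the normalized restriction of $\mu$ to it. Hence every open halfspace disjoint from $\mathcal D$ has mass at most $1/(4p)$. Since hyperplanes have mass zero, $\mathcal D$ has nonempty interior.

Choose affine coordinates in which $\mathcal D$ lies between the balls of radii $1$ and $p$ about the origin. The cube $[-p,p]^p$ then has mass at least $1/2$. So some ball of radius $1/40$, with center $w$ satisfying $\|w\|\le8$, has mass at least a constant $m_0=m_0(p)>0$. Rotate so that $w=(0,\|w\|)$. Define frame $0$ by assigning the coordinates $(z,s)$ to the point

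$$\Big(\frac z{40},\ -\frac14+\frac23\Big(\|w\|+\frac14\Big)s\Big).$$

Its box contains the small ball. Its floor lies in the ball of radius $1/2$, and hence in $\Theta$. Its vertical unit vector has length at most $6D$ in the original norm.

In the John coordinates, $\phi$ is $Cr$-Lipschitz on the ball of radius $3/4$. So its right derivative in $s$ is at least $-Cr$ on the floor. By convexity, for a suitable $C$, the function

$$\varphi=\phi+Crs\qquad(s\text{ the vertical coordinate of frame }0)$$

is nondecreasing in $s$ throughout the shaft. We keep this $\varphi$ for the rest of the proof. It is convex, and (3) holds for it because the added term is affine.

Call a frame *admissible with scale $\tau>0$* if its floor lies in $\Theta$, its shaft lies in the shaft of frame $0$, and its vertical unit vector is $\tau$ times that of frame $0$. In such a frame, $\varphi$ is nondecreasing in $s$ on the shaft, and (1) gives

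$$\varphi(z,s)\le\varphi(z,0)+C\tau\big(\sqrt{l(z,s)}+r\big)\qquad\text{for }(z,s)\in W\cap\Theta.\tag{8}$$

**Step 3: an interior cube or a thinner frame.**

**Lemma B.2.** There is a constant $C_0\ge2$ such that the following holds for all sufficiently small $\delta$ with $1/\delta\in\mathbb N$. Take an admissible frame with scale $\tau$ and $\mu(W)\ge m>0$. Let $\omega$ be the oscillation of $\varphi$ on $Z$, and put $\chi=\tau r/\sqrt m$. Then one of the following objects exists, independently of $(u,y)$.

**(a)** A cube $I\subset W$ with $\mu(I)\ge m/C_\delta$, whose concentric triple $3I$ lies in $\Theta$ and in the shaft.

**(b)** An admissible frame whose shaft lies in the present shaft, and whose scale, box and floor oscillation satisfy

$$\tau'\le C_0\delta^2\tau,\qquad\mu(W')\ge\frac{\delta^dm}{C_0},\qquad\operatorname{vol}W'\le C_0\delta^{d+2}\operatorname{vol}W,\qquad\omega'\le C_0\delta\omega+C_\delta\chi.$$

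Moreover, $\varphi\le\min_Z\varphi+C_\delta(\omega+\chi)$ on $3I$ in case (a), and on the new floor in case (b).

*Proof.* Divide $W$ into $N=2^d\delta^{-2p}$ closed cubes of side $\delta^2$. Call a cube *heavy* if its mass is at least $m/(2N)$. The union $U$ of the heavy cubes has mass at least $m/2$. By (7) and (8), each heavy cube contains a *representative* $(z,s)\in\Theta$ with

$$\varphi(z,s)\le\varphi(z,0)+C_\delta\chi.$$

Representatives depend on $(u,y)$, but they are used only in estimates. Note also that $\varphi(\cdot,0)$ is $\omega$-Lipschitz on $[-3,3]^d$ in the maximum norm.

A *mixture over $z$* is a finitely supported random point $(\zeta,\sigma)$ of $U\cup([-3,3]^d\times\{0\})$ with $\mathbb E\zeta=z$. Its *spread* is $v=(\mathbb E\|\zeta-z\|^2)^{1/2}$.

*Points below a mixture.* Take a mixture over $z\in[-2,2]^d$, and let $0\le s\le\mathbb E\sigma-3\delta^2$. We claim that

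$$(z,s)\in\Theta,\qquad0\le\varphi(z,s)-\varphi(z,0)\le(v+2\delta^2)\omega+C_\delta\chi.\tag{9}$$

Move each atom in $U$ to the representative of a heavy cube containing it. The new mean $(z_1,s_1)$ lies in $\Theta$, with $\|z_1-z\|_\infty\le\delta^2$ and $\mathbb E\sigma-\delta^2\le s_1\le2$. Jensen's inequality gives

$$\varphi(z_1,s_1)\le\varphi(z,0)+(v+\delta^2)\omega+C_\delta\chi.$$

Put $z_2=z-(1-\delta^2)\delta^{-2}(z_1-z)\in[-3,3]^d$. The point

$$(1-\delta^2)(z_1,s_1)+\delta^2(z_2,0)=\big(z,(1-\delta^2)s_1\big)$$

lies in $\Theta$, has height at least $s$, and obeys the upper bound in (9). Convexity of $\Theta$ and monotonicity of $\varphi$ in $s$ now prove (9).

*Two envelopes.* For $z\in[-3,3]^d$, define

$$F(z)=\max\mathbb E\sigma,\qquad G(z)=\max\mathbb E\big[\sigma-\|\zeta\|^2\big],$$

where the maxima range over mixtures over $z$. They are attained, by compactness and Carathéodory's theorem. Both functions are concave, with $0\le F\le2$ and $-27\le G\le2$. In particular, $F$ is $2$-Lipschitz on $[-2,2]^d$ in the maximum norm. Every $(z,s)\in U$ has $s\le F(z)$.

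*The interior case.* Suppose that some $(z^*,s^*)\in U$ has $s^*\le F(z^*)-9\delta^2$. Let $I$ be a heavy cube containing it. Every $(z,s)\in3I$ is within $2\delta^2$ of this point in the maximum norm, so $0\le s\le F(z)-3\delta^2$. Apply (9) to a mixture attaining $F(z)$, whose spread is at most $C$. This gives (a).

*The boundary case.* Otherwise,

$$F(z)-9\delta^2\le s\le F(z)\qquad\text{for all }(z,s)\in U.\tag{10}$$

Apply Lemma B.1 to $H(z)=\|z\|^2-F(z)-G(z)$. Choose a cell $z_0+P$ such that $U'=\{(z,s)\in U:z\in z_0+P\}$ has mass at least $\delta^dm/C$. Put $J=z_0+4P$, and fix $(z^*,s^*)\in U'$.

The three summands of $H$ are convex, so each has second differences at $z_0$ between $0$ and $C\delta^2$ along $4P$. For $\|z\|^2$, this shows that $J$ has diameter at most $C\delta$. It also shows that each summand is within $C\delta^2$, on $J$, of an affine function supporting it at $z_0$. In particular, there is an affine $F_0$ with

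$$F_0-C\delta^2\le F\le F_0\qquad\text{on }J.\tag{11}$$

We next find high mixtures of small spread over all of $J$. Let $\Delta(z)=F(z)-G(z)-\|z\|^2$. For a mixture attaining $G(z)$,

$$\Delta(z)=\big(F(z)-\mathbb E\sigma\big)+v^2,\tag{12}$$

and both terms are nonnegative. Since $G(z^*)\ge s^*-\|z^*\|^2$, inequality (10) gives $\Delta(z^*)\le9\delta^2$.

For $z\in J$, the point $\tilde z=\frac32z^*-\frac12z$ also lies in $J$, and $z^*=\frac13z+\frac23\tilde z$. On $J$, the function $\Delta$ is nonnegative and within $C\delta^2$ of an affine function. Therefore

$$\tfrac13\Delta(z)\le\tfrac13\Delta(z)+\tfrac23\Delta(\tilde z)\le\Delta(z^*)+C\delta^2\le C\delta^2.$$

By (10), (11) and (12), there is a constant $C_1$, independent of $\delta$, with two properties:

* over each $z\in J$ there is a mixture with $v\le C\delta$ and $\mathbb E\sigma-3\delta^2\ge F_0(z)-C_1\delta^2$;
* every $(z,s)\in U'$ satisfies $F_0(z)-C_1\delta^2\le s\le F_0(z)$.

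Take a linear map $M$ with $M[-1,1]^d=P$. Define new coordinates $(z',s')$ by

$$z=z_0+Mz',\qquad s=F_0(z)+C_1\delta^2(s'-2).$$

The new box contains $U'$. The new scale is $C_1\delta^2\tau$, and the volume ratio is $C_1\delta^2|\det M|\le C\delta^{d+2}$.

The new floor is the graph of $F_0-2C_1\delta^2$ over $J$. Its height is at least $F(z^*)-C\delta\ge1-C\delta>0$, so the new shaft lies in the old one. By (9), the new floor lies in $\Theta$, and on it

$$0\le\varphi(z,s)-\varphi(z,0)\le C\delta\omega+C_\delta\chi.$$

Finally, $\varphi(\cdot,0)$ has oscillation at most $C\delta\omega$ on $J$. This proves (b) and the last assertion. ∎

**Step 4: iteration.** Let $\beta=(2\gamma-1)/(2-2\gamma)$. Then $\beta=1/p$ for $p\le3$, and $0<\beta<1/6$ for $p=4$. In all cases,

$$d\beta<1,\qquad d\big(\beta+\tfrac12\big)<2,\qquad p\beta\le1.$$

We may therefore fix $\delta$ so small that $q=\delta^d/C_0$ satisfies

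$$C_0\delta\le\tfrac12q^\beta,\qquad C_0\delta^2\le q^{\beta+1/2},\qquad C_0\delta^{d+2}<q.$$

Constants may now depend on $\gamma$ as well.

Starting from frame $0$, apply Lemma B.2 to frame $k$ with $m_k=m_0q^k$, for as long as case (b) occurs. By the third inequality, $m_k/\operatorname{vol}W_k$ grows geometrically. Since $\mu$ has bounded density, case (a) occurs at some stage $k^*$.

The second inequality gives $\chi_k\le Crq^{k\beta}$. The first then gives $\omega_{k+1}\le\frac12q^\beta\omega_k+Crq^{k\beta}$. Since $\omega_0\le Cr$, induction yields

$$\omega_k+\chi_k\le Crm_k^\beta\qquad(0\le k\le k^*),\tag{13}$$

with $C$ independent of $k$ and $k^*$.

Let $I_0$ be the cube from case (a). Let $I_{j+1}$ be a heaviest one among the $2^p$ closed dyadic children of $I_j$. Define $\hat\theta\in\Theta$ as the common point of the cubes $I_j$. It does not depend on $(u,y)$.

**Step 5: the loss at $\hat\theta$.** We claim that

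$$l(\hat\theta)\le C\Big(\frac{r^2}m+rm^\beta\Big)\qquad\text{for all }m\in(0,1].\tag{14}$$

First take $m=m_k$ with $k\le k^*$. On shaft $k$ we have $\varphi\ge\nu_k:=\min_{Z_k}\varphi$. Let $o_k$ be the origin of frame $k$. By (7), choose $a_k\in W_k\cap\Theta$ with $l(a_k)\le r^2/m_k$. Also put $o_{k^*+1}=\hat\theta$.

The points $a_k$, $o_k$ and $o_{k+1}$ lie in $\Theta$ and in shaft $k$. By (8), Lemma B.2 and (13), they all satisfy $\varphi\le\nu_k+Crm_k^\beta$. The shaft is convex, so (3) shows that their images under $S$ are within $C(rm_k^\beta)^{1/2}$ of each other. Following the chain $a_k,o_k,o_{k+1},\dots,o_{k^*+1}$, we obtain

$$\sqrt{l(\hat\theta)}\le\frac r{\sqrt{m_k}}+C\sum_{i=k}^{k^*}(rm_i^\beta)^{1/2}\le\frac r{\sqrt{m_k}}+C(rm_k^\beta)^{1/2}.$$

This is (14) for $m=m_k$.

Next take $m=2^{-pj}m_{k^*}$ with $j\ge0$. The oscillation of $\varphi$ on $3I_0$ is at most $Crm_{k^*}^\beta$. By convexity, its oscillation on $I_j$ is at most $C2^{-j}rm_{k^*}^\beta\le Crm^\beta$. Since $\mu(I_j)\ge m/C$, the cube $I_j$ contains a point with loss at most $Cr^2/m$. Applying (3) to this point and $\hat\theta$ proves (14) for this $m$.

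The values of $m$ treated so far decrease from $m_0$ to $0$ with bounded consecutive ratios. Hence (14) holds for all $m\in(0,1]$ after enlarging $C$.

If $r=0$, then (14) gives $l(\hat\theta)=0$. Otherwise choose $m=(r/(2B))^{1/(1+\beta)}$, which gives

$$l(\hat\theta)\le Cr^{(1+2\beta)/(1+\beta)}=Cr^{2\gamma}.\qquad∎$$

### B.4 Proof of Theorem 3.5

We use the standard analysis of exponential weights. Put $\eta=1/(4B^2)$ and $r_t^2=\int l_t\,d\mu_t$. Let $N_t$ be the average of $\exp(-\eta\sum_{i<t}l_i)$ over $\Theta$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$\log N_{T+1}\le-\frac\eta2\sum_{t=1}^Tr_t^2.$$

Let $\theta^*$ attain $L_T^*$. The set $(1-1/T)\theta^*+\Theta/T$ has relative volume $T^{-p}$. Each loss is $4B\kappa/\lambda$-Lipschitz, so the cumulative loss on this set is at most $TL_T^*+8BD\kappa/\lambda$. The resulting lower bound on $N_{T+1}$ gives

$$\sum_{t=1}^Tr_t^2\le2TL_T^*+\frac{16BD\kappa}\lambda+8B^2p\log T.$$

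Each $\mu_t$ has bounded density, so Theorem 3.4 gives $l_t(\theta_t)\le Cr_t^{2\gamma}$. Averaging over $t$ and using the concavity of $x\mapsto x^\gamma$ completes the proof. ∎

### B.5 Proof of Proposition 4.1

Use the construction of A.3 with $p=n-1$, and place $\mu$ in the hyperplane $\theta_n=0$. Add the pair $K=\{0\}^{n-1}\times[-1,1]$, $y=0$, whose loss vanishes on that hyperplane.

If the last coordinate of $\theta_t$ has absolute value at least $h/4$, present this pair. Otherwise $\theta_t$ is within $3h/4$ of $(a,0)$ for some net point $a$, and we present $(K_a,y_a)$. In both cases $l_t(\theta_t)\ge h^2/16$ and $\int l_t\,d\mu\le\varepsilon$. For $n\ge6$, Theorem 3.5 gives the matching upper bound. ∎

### B.6 Proof of Proposition 4.2

For the upper bound, start from $[-D,D]^p$ and repeatedly pass to a heaviest closed dyadic child. The limit point $\hat\theta$ lies in $\Theta$. By (7) and the Lipschitz property of $S$,

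$$l(\hat\theta)\le C\big(2^{pj}r^2+4^{-j}\big)\qquad\text{for all }j\ge0.$$

Optimizing over $j$ shows that $\hat\theta$ is a $(2/(p+2),C)$-center. The argument of B.4 then applies.

For the lower bound, we rescale the tent of [11]. Let $\Theta$ be the unit ball, $X=[-1,1]$, $h=\varepsilon^{1/(p+2)}$, and

$$f(x,u,\theta)=\tfrac12x^2-x\max\{h-\|\theta-u\|,0\}.$$

The assumptions hold with $\kappa=\lambda=1$. Present $u_t=\theta_t$ and $y_t=0$. The learner loses $h^2=\varepsilon^{2/(p+2)}$ in every round, while the average of $l_t$ over $\Theta$ is at most $h^{p+2}=\varepsilon$. ∎
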